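# Can an agent with a Markov blanket remember anything?

Claude

*Autonomous unpublished manuscript*

## Abstract

The steady-state free energy principle (FEP) describes agents whose internal and external states are independent given their present sensory and active states. Such Markov blankets are rare among linear systems, but a large, nonlinear or finely tuned agent might still possess one. We fix the environment and consider *all* agents, for stationary Langevin systems with smooth flows and independent, non-degenerate additive noise. In almost every environment, we determine exactly which agents have a Markov blanket. They are those whose internal state is independent of the whole history of sensations, actions and external states, given the present active state. Each behaves exactly like a reflex with no internal states, and none satisfies the assumption on solenoidal flows used to derive the FEP. We then treat approximate blankets, for periodic state spaces and a fixed bound on the flow of active states. In an open and dense set of environments, an agent's memory of smooth observables, and its departure from reflex behaviour, are at most a constant times the fourth root of the conditional mutual information across its blanket. The constant depends on the environment and the bound, but not on the number, speed or organization of the internal states.

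## 1. Introduction

The FEP divides a system into external, sensory, active and internal states. In its steady-state form, it assumes that sensory and active states form a Markov blanket, and it reads internal states as beliefs about the causes of sensations [2, 3]. The blanket does not follow from the wiring of a perception–action loop [4]. Aguilera, Millidge, Tschantz and Buckley [1] showed that, in weakly coupled linear systems, the blanket and the accompanying restriction on solenoidal flows need very special parameters. They also argued that the FEP disregards an agent's history. They left open whether strong or nonlinear couplings could meet its requirements.

### How general are the known objections

Replies to [1] argued that linear systems are poor models of organisms [5] and that blankets should become likely in high dimensions [6]. Later work found that blankets fail in two small nonlinear models [7], and characterized the conditional independences forced by the wiring of a diffusion [8].

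These results concern particular systems, or properties shared by all systems with a given wiring. They leave a natural rejoinder. Organisms are adapted to their environments, and an agent with enough internal states might tune itself to have a blanket while still perceiving and remembering. Answering this requires a statement about every agent.

### How much does a Markov blanket cost

**Memory.** Rosas et al. [9], crediting Virgo, observed that a blanket forbids memories that add information about the *present external state* (see also [10]). This does not exclude memories of past sensations, and Parr et al. [11] argued that blankets are compatible with memory. Sakthivadivel [12, Theorem 8.3] gave an exact criterion: estimates of internal and external states made from the blanket's path must be uncorrelated given its present value. That criterion does not say which agents can meet it.

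**Exact blankets.** We prove that, in almost every smooth environment, a blanket excludes all memory beyond the present active state, and we list all the agents that have one (Theorem 1). None of them satisfies the FEP's solenoidal assumption, and their beliefs cannot depend on sensory states (Theorem 2). This answers the question of [1] for almost every environment, at any coupling strength, under non-degenerate additive noise.

**Approximate blankets.** For periodic state spaces, bounded active flows and an open dense set of environments, we prove

$$I(x;y\mid b)\;\ge\; c\,(\text{memory})^4,$$

with one constant $c>0$ for all agents (Theorem 3). Adding internal states therefore cannot bring an agent arbitrarily close to having a blanket while it keeps a fixed amount of memory.

### Overview of the mathematical analysis

Several ideas are borrowed. Time reversal is the classical way to explain product-form steady states [13], and the structure in Theorem 1 is an intertwining in the sense of Rogers and Pitman [14]. Replacing a flow by its conditional average preserves one-time marginals [15], although it does not ordinarily preserve the law of paths. Our "almost every" is prevalence [16], and Lemma 1 is a count of derivatives of the kind used in transversality theory.

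Section 2 states the setting. Section 3 presents the results, and the appendices contain the longer proofs.

## 2. Summary of the setting

Write $z=(y,s,a,x)$ for external, sensory, active and internal states, with dimensions $n_y,n_s,n_a,n_x\ge1$. Put $b=(s,a)$ and $w=(y,b)$, with dimensions $n_b$ and $N$. Each of $w$ and $x$ ranges over a Euclidean space or a flat torus. As in [1], the noise has constant, diagonal covariance, which we take to be positive. After rescaling coordinates,

$$dz_t=f(z_t)\,dt+\sqrt2\,d\omega_t, \tag{1}$$

where $\omega$ is a standard Brownian motion and $f$ is smooth. The generator is $L=\Delta+f\cdot\nabla$. A star denotes the adjoint for Lebesgue measure.

**Condition 1 (perception–action interface).** The flows $f_y,f_s$ depend only on $(y,b)$, and $f_a,f_x$ depend only on $(b,x)$.

We call $e=(f_y,f_s)$ the *environment*, and regard it as a vector field in $w$ with zero $a$-component. An *agent* is an internal state space together with $(f_a,f_x)$.

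**Condition 2 (steady state).** The process does not explode and has a stationary probability density $p$.

This density is smooth and positive by ellipticity. We always consider the stationary process.

**Condition 3 (Markov blanket).** $p(y,x\mid b)=p(y\mid b)\,p(x\mid b)$.

Equivalently, the conditional mutual information $\mathcal I=I(x;y\mid b)$ vanishes. The derivation of the FEP reviewed in [1] then uses the following assumptions.

**Assumption 1 (uncoupled solenoidal flows).** There is a smooth antisymmetric matrix $Q(z)$ with $f_ip-\partial_ip=-\sum_j\partial_j(Q_{ij}p)$ that has no entries between $(y,s)$ and $(a,x)$.

This is the weaker two-block version from [17], and we also allow $Q$ to depend on the state.

**Assumption 2 (synchronisation).** The modes of $p(y\mid b)$ and $p(x\mid b)$ are related by a map, $m_y(b)=\sigma(m_x(b))$.

**Reflexes.** A *reflex* has no internal states, and its active flow is a smooth function $u(b)$. For a reflex placed in the environment $e$, we write $\bar L$ for the generator, $q(w)$ for the stationary density and $\bar{\mathbb E}$ for the stationary expectation.

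**Time reversal.** Run backwards, (1) is a diffusion with generator $L^\dagger g=p^{-1}L^*(pg)$, whose flow is

$$f^\dagger=2\nabla\log p-f \tag{2}$$

(see [18]). No growth condition is needed here. The semigroups of $L$ and $L^\dagger$, killed on leaving a bounded smooth domain, are adjoint in $L^2(p)$, and one lets the domain grow.

## 3. Markov blankets under nonlinear stochastic dynamics

### 3.1. Which agents have a Markov blanket?

An agent contributes only functions of $b$ to the equations below, whereas the environment also depends on $y$. The next lemma turns this imbalance into an obstruction that involves the environment alone. It is proved in Appendix A.

**Lemma 1.** *Let $d=N(2n_b+5)$. There is a nonzero polynomial $\mathcal P[e]$ in the derivatives of $e$ of order at most $d$, depending only on $n_y,n_s,n_a$, with the following property. Suppose that, on an open set, a smooth function $\phi(y,b)$ satisfies*

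$$\Delta\phi+|\nabla\phi|^2-e\cdot\nabla\phi-u_0\cdot\nabla_a\phi-\nabla\cdot e=c_0 \tag{3}$$

*and at least one of*

$$\xi\cdot\nabla_b\phi=\xi'\cdot f_s+c,\qquad \xi\text{ nowhere zero}, \tag{4}$$

$$\Delta_a\phi+|\nabla_a\phi|^2-u_0\cdot\nabla_a\phi=c, \tag{5}$$

*where $u_0,c_0,\xi,\xi',c$ are any smooth functions of $b$. Then $\mathcal P[e]=0$ on that set.*

Call $e$ **typical** if $\mathcal P[e]\neq0$ on a dense set of points.

Almost every environment is typical, in the following sense. Let $\Pi$ be the finite-dimensional space of environments whose components are polynomials of degree at most $d$ multiplied by $\exp(-|w|^2)$. On a torus, use trigonometric polynomials of degree at most $d$. Then *for every smooth $e$, the environment $e+\varpi$ is typical for Lebesgue-almost every $\varpi\in\Pi$*.

Indeed, at a fixed point, the map from $\varpi$ to the derivatives of $e+\varpi$ up to order $d$ is affine and onto. So $\mathcal P[e+\varpi]$ vanishes there only for a null set of $\varpi$. Apply this to countably many dense points.

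**Theorem 1.** *Let the environment be typical. For every agent satisfying Conditions 1 and 2, the following are equivalent.*

*(a) The system has a Markov blanket.*

*(b) Given $a_0$, the internal state $x_0$ is independent of the entire history $(y_t,s_t,a_t)_{t\le0}$.*

*(c) There are a reflex $u$, with stationary density $q$, and a smooth positive conditional density $k(x\mid a)$ such that $p=qk$ and*

$$f_a=u+2\nabla_a\log k,\qquad \Delta_xk-\nabla_x\cdot(f_xk)=\Delta_ak+u\cdot\nabla_ak. \tag{6}$$

*When these hold, the process $(y_t,s_t,a_t)_{t\in\mathbb R}$ has exactly the law produced by the reflex $u$.*

*Proof.* Each of (b) and (c) makes $x$ independent of $(y,s)$ given $a$, which implies (a).

Assume (a) and fix an internal state $x^\circ$. Since $p$ is smooth and positive, we can write

$$\log p=\phi(y,b)+g(x,b),\qquad g(x^\circ,\cdot)=0,$$

with $\phi$ and $g$ smooth. The stationary Fokker–Planck equation is

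$$\Delta\log p+|\nabla\log p|^2-f\cdot\nabla\log p-\nabla\cdot f=0.$$

Collecting the terms that involve $y$ shows that

$$\Delta\phi+|\nabla\phi|^2-e\cdot\nabla\phi-f_a\cdot\nabla_a\phi-\nabla\cdot e+2\nabla_bg\cdot\nabla_b\phi-f_s\cdot\nabla_sg \tag{7}$$

is a function of $(x,b)$ alone. At $x=x^\circ$ this gives (3), with $u_0=f_a(\cdot,x^\circ)$. Subtracting (3) from (7) at any fixed $x$ gives

$$\xi\cdot\nabla_b\phi=\nabla_sg\cdot f_s+c(b),\qquad \xi=\big(2\nabla_sg,\;2\nabla_ag-f_a+u_0\big).$$

If $\xi$ were nonzero at some $(x,b)$, Lemma 1 would make $\mathcal P[e]$ vanish on an open set. Hence $\xi\equiv0$, that is,

$$g=g(x,a),\qquad f_a=u_0+2\nabla_ag. \tag{8}$$

The first identity makes $x_0$ independent of $w_0$ given $a_0$. By (2) and (8), the $w$-component of the reversed flow is $2\nabla\phi-(f_y,f_s,u_0)$, which does not involve $x$. Backwards in time, $w$ therefore solves an autonomous equation with smooth coefficients. The law of its past given $z_0$ thus depends only on $w_0$. Together these facts prove (b).

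As the stationary density of this autonomous diffusion, the marginal $q$ of $w$ is smooth and positive. It equals $Z(a)\exp\phi$, where $Z=\int\exp g\,dx$ almost everywhere. Reversing time again, $w$ is a diffusion with flow $(f_y,f_s,u)$, where $u=u_0+2\nabla_a\log Z$. This proves the last assertion.

With $k=\exp(g)/Z$, we have $p=qk$ and the first equation in (6). Substituting that equation gives

$$L^*(qk)=k\,\bar L^*q+q\big[\Delta_xk-\nabla_x\cdot(f_xk)-\Delta_ak-u\cdot\nabla_ak\big], \tag{9}$$

which proves the second. ∎

**All these agents exist.** On tori, every smooth pair $(u,k)$ with $k>0$ occurs. The right side of the second equation in (6) integrates to zero over $x$, so a Poisson equation in $x$ supplies $f_x$. Equation (9) then shows that $qk$ is stationary.

**Typicality cannot be dropped.** Take the scalar circular loop $y\to s\to x\to a\to y$, with $f=(-I+cP)z$, where $P$ is the cyclic permutation matrix and $0<|c|<1$. Since $P$ commutes with $P^\top$, the stationary precision matrix is $I-\frac c2(P+P^\top)$. Its $xy$ entry vanishes and its $xs$ entry does not, so (a) holds and (b) fails. After almost any small perturbation of this environment, no agent of any size can recover that combination.

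### 3.2. Can these agents meet the assumptions of the FEP?

**Theorem 2.** *In a typical environment, every agent satisfying Conditions 1–3 has the following properties.*

*(a) Assumption 1 fails.*

*(b) The density $p(x\mid b)$ does not depend on $s$, whereas $p(y\mid b)$ depends on $s$ on every open set of blanket states.*

*Proof.* (a) Under Assumption 1, antisymmetry of $Q$ gives

$$\sum_{i\in(a,x)}\partial_i(f_ip-\partial_ip)=-\sum_{i,j\in(a,x)}\partial_i\partial_j(Q_{ij}p)=0.$$

Divide by $p$ and set $x=x^\circ$. This gives (5). Since (3) also holds, Lemma 1 contradicts typicality.

(b) The first claim is Theorem 1(c). If the second failed on an open set, $\phi(y,b)-\phi(y^\circ,b)$ would be independent of $s$ there, for any fixed $y^\circ$. Then $\partial_{s_1}\phi$ would be a function of $b$. This is a case of (4), again a contradiction. ∎

It follows that no variational density parametrized by statistics of $p(x\mid b)$ can equal the posterior for all $b$. If Assumption 2 holds, the belief $\sigma(m_x(b))$ does not change with the sensory state at fixed active state.

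### 3.3. Is an approximate blanket a way out?

An exact theorem might fail for large agents whose blankets are only nearly perfect. To test this, let $w$ range over $(\mathbb R/2\pi\mathbb Z)^N$; other periods only change constants. Let $x$ range over a flat torus of any dimension and any periods, which allows any positive internal noise levels. Fix $M>0$ and require only that $|f_a|\le M$.

For a reflex $u$, let $q_b$ be the marginal of $b$, and put

$$\rho=\frac{q}{q_b},\qquad \bar f_s=\int f_s\rho\,dy,\qquad \tilde f_s=f_s-\bar f_s,\qquad \mathcal Dm=\nabla_bm-\tfrac12(\tilde f_s,0)\,m.$$

The vector $\mathcal D\rho$ compares two responses to a small change of $b$. The first is that of the instantaneous posterior $\rho(y\mid b)$. The second is the gain of the Bayesian filter at that density. Their mismatch expresses the dependence on history emphasized in [1]. Define

$$\kappa_M(e)=\inf\big\{\,\|\xi\cdot\mathcal D\rho(\cdot\mid b)\|_{L^2(dy)}\;:\;u\text{ smooth},\ |u|\le M,\ b,\ |\xi|=1\,\big\}.$$

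**Theorem 3.** *Fix $M$ and periodic state spaces as above.*

*(a) The environments with $\kappa_M(e)>0$ form an open dense set in the $C^\infty$ topology. The same is true within the circular environments, those with $f_y=f_y(y,a)$ and $f_s=f_s(y,s)$.*

*(b) If $\kappa_M(e)>0$, there is a constant $C=C(e,M)$ with the following property. Take any agent with $|f_a|\le M$, and the reflex $u(b)=\mathbb E[f_a\mid b]$. Let $\Psi=\prod_{i=1}^n\psi_i(w_{t_i})$, with arbitrary times $t_i\le0$ and smooth $\psi_i$ satisfying $\|\psi_i\|_{C^2}\le1$. Then*

$$\mathbb E\,\Big|\,\mathbb E[\Psi\mid w_0,x_0]-\bar{\mathbb E}[\Psi\mid w_0]\,\Big|\le C^n\,\mathcal I^{1/4},\qquad \big|\mathbb E\Psi-\bar{\mathbb E}\Psi\big|\le C^n\,\mathcal I^{1/4}. \tag{10}$$

*In particular, the agent's memory*

$$\mathcal M=\sup_{t\le0,\ \|\psi\|_{C^2}\le1}\mathbb E\,\Big|\,\mathbb E[\psi(w_t)\mid b_0,x_0]-\mathbb E[\psi(w_t)\mid b_0]\,\Big|$$

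*satisfies $\mathcal I\ge c\,\mathcal M^4$, with $c=c(e,M)>0$.*

Part (b) is proved in Appendices B and C, and part (a) in Appendix D. The main difficulty is that nothing is assumed about $n_x$, $f_x$ or the derivatives of $f_a$. We test the stationary equation against solutions of the system's own backward equation. The internal dynamics then enters only as a time derivative, which integrates out.

## 4. Conclusion

In almost every smooth environment, an agent with a Markov blanket behaves as a reflex. Its internal states add nothing to what its present active state reveals about the past, and it fails the solenoidal assumption used to derive the FEP. In the setting of Theorem 3, any fixed amount of memory forces a fixed violation of the blanket, however large the agent is.

The results have limits. Linear environments form a null set, and we do not claim that they are typical. The constant in Theorem 3 is not uniform over environments, so it does not exclude approximate blankets as the environment's couplings vanish or its dimension grows. We do not know whether the exponent $1/4$ is optimal. Degenerate and state-dependent noise are not covered.

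Blankets defined by the *history* of sensory and active states hold under mild assumptions [10, 12], and our results do not affect them. They remain available for a theory of agents that remember.

## Appendix A. Proof of Lemma 1

Work at one point. The *$j$-jet* of a function is the list of its derivatives of order at most $j$ there. There are $n_b+1$ cases: (4) with a specified component $\xi_i\ne0$, and (5).

In the first cases, divide by $\xi_i$ so that $\xi_i\equiv1$. Then (4) expresses $\partial_{b_i}\phi$ through the other first derivatives of $\phi$. Differentiate and use induction on the number of $b_i$-derivatives. The $(d+1)$-jet of $\phi$ is then a polynomial function of:

- the $(d+1)$-jet of its restriction to the hyperplane $b_i=\text{const}$;
- the $d$-jets of $\xi,\xi',c$ and $f_s$.

In case (5), solve for $\partial_{a_1}^2\phi$ instead. The same argument applies, with data $u_0$, $c$ and the restrictions of $\phi$ and $\partial_{a_1}\phi$ to $a_1=\text{const}$.

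Next solve (3) for $\partial_{y_1}f_{y_1}$. By induction on the number of $y_1$-derivatives, the $d$-jet of $f_{y_1}$ is a polynomial function of:

- the $d$-jet of its restriction to $y_1=\text{const}$;
- the $(d+1)$-jet of $\phi$;
- the $d$-jets of $u_0$, $c_0$ and the other components of $e$.

So in each case the $d$-jet of $f_{y_1}$ is a fixed polynomial function of the $d$-jets of the other components of $e$ and of auxiliary data. These data are jets, of order at most $d+1$, of at most $2n_b+5$ functions of at most $N-1$ variables. Their number is at most

$$(2n_b+5)\binom{d+N}{N-1}<\frac{d+1}{N}\binom{d+N}{N-1}=\binom{d+N}{N}.$$

The right side is the dimension of the $d$-jet of $f_{y_1}$. Hence the $d$-jet of $e$ lies in the image of a polynomial map from a space of smaller dimension. The components of such a map are algebraically dependent, so a nonzero polynomial vanishes on its image. Let $\mathcal P$ be the product of these polynomials over the $n_b+1$ cases. ∎

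## Appendix B. Estimates that hold uniformly over reflexes

We work on the torus and fix $\beta=4N$. Then $W^{1,\beta}\subset C^{1/2}$, and both $W^{1,\beta}$ and $W^{2,\beta}$ are algebras. Unless stated otherwise, constants in this appendix depend only on $N$, $M$ and a bound for $\|e\|_{C^1}$.

**(B1) Densities.** The stationary density of a smooth flow $F$ satisfies $C^{-1}\le q\le C$ and $\|q\|_{W^{1,\beta}}\le C$, with $C$ depending only on $N$ and $\|F\|_\infty$. These are Harnack's inequality [19, Theorem 8.20] and the Calderón–Zygmund estimate for $\Delta q=\nabla\cdot(Fq)$.

**(B2) Second derivatives.** If $\Delta v+B\cdot\nabla v+cv=h$, with $B,c$ bounded in $L^\beta$, then

$$\|v\|_{W^{2,\beta}}\le C(\|h\|_\beta+\|v\|_1).$$

This follows from the Calderón–Zygmund estimate [19, Chapter 9] and the interpolation inequality $\|v\|_{C^1}\le\epsilon\|v\|_{W^{2,\beta}}+C_\epsilon\|v\|_1$.

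**(B3) Stability.** The stationary densities of two bounded smooth flows satisfy $\|q'-q\|_2\le C\|F'-F\|_2$.

To see this, put $h=q'/q$. The identities $\int(\bar Lh)q=0$ and $\int(\bar L'\log h)q'=0$ give

$$\int|\nabla\log h|^2q'=\int(F'-F)\cdot\nabla\log h\;q'.$$

Now apply Cauchy–Schwarz, (B1) and Poincaré's inequality.

**(B4) The instantaneous posterior.** Put $L_y=\Delta_y+f_y\cdot\nabla_y$ and

$$\mathcal Bm=L_y^*m+\Delta_bm-f_s\cdot\nabla_sm-m\,\nabla_s\cdot\tilde f_s.$$

The marginal equation $\Delta q_b=\nabla_s\cdot(\bar f_sq_b)+\nabla_a\cdot(uq_b)$ and the product rule give, for every smooth $m(w)$,

$$\bar L^*(q_bm)=q_b\,\mathcal Bm+\big(2\nabla q_b-q_b(0,u)\big)\cdot\mathcal Dm. \tag{11}$$

For $m=\rho$ the left side vanishes. After division by $q_b$, the coefficients are bounded in $L^\beta$ by (B1). Thus (B2) gives $\|\rho\|_{W^{2,\beta}}\le C$.

The functions $u,q_b,\bar f_s$ do not depend on $y$, so all $y$-derivatives of the coefficients are also bounded in $L^\beta$. Differentiating in $y$ and using (B2) inductively gives $\|\partial_y^j\rho\|_{W^{2,\beta}}\le C_j$. Here $C_j$ also depends on higher derivatives of $e$, but not on $u$.

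**(B5) The reversed reflex.** Let $\bar T^\dagger_r$ be the semigroup of $\bar L^\dagger$. Put $\psi_r=\bar T_r^\dagger\psi$ and $\langle\psi\rangle=\int\psi q$. Then, for some uniform $\gamma>0$,

$$\|\psi_r-\langle\psi\rangle\|_{W^{2,\beta}}+\|\partial_r\psi_r\|_\beta\le C\exp(-\gamma r)\,\|\psi\|_{W^{2,\beta}}.$$

Indeed, $\bar T^\dagger_r-\langle\cdot\rangle$ decays exponentially on $L^2(q)$, by Poincaré's inequality and (B1). It is bounded on $L^\infty$, so by interpolation it decays on $L^\beta$. Apply this to $\psi$ and to $\bar L^\dagger\psi$, which has mean zero. Then use (B2) in the equation $\bar L^\dagger\psi_r=\partial_r\psi_r=\bar T^\dagger_r\bar L^\dagger\psi$.

## Appendix C. Proof of Theorem 3(b)

Constants now depend only on $e$ and $M$. We may assume $\mathcal I\le1$.

### C.1. Distance from a product density

Let $\pi(x,b)$ be the marginal of $p$. Let $\rho$ belong to the reflex $u=\mathbb E[f_a\mid b]$, which is smooth and bounded by $M$. Define

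$$\delta=p-\pi\rho,\qquad \delta[\chi]=\int\chi\,\delta\,dy,\qquad D(x,b)=\int\big|p(y\mid x,b)-\rho(y\mid b)\big|\,dy.$$

The marginal $p(w)$ is stationary for the flow $(f_y,f_s,\mathbb E[f_a\mid w])$, so it satisfies (B1). Pinsker's inequality gives

$$\mathbb E\big|\mathbb E[f_a\mid w]-u\big|^2\le2M^2\mathcal I.$$

By (B3), $\|p(w)-q\|_2\le C\sqrt{\mathcal I}$, and hence $\|p(y\mid b)-\rho\|_2\le C\sqrt{\mathcal I}$. A second use of Pinsker's inequality, comparing $p(y\mid x,b)$ with $p(y\mid b)$, yields

$$\|D\|_{L^2(\pi)}\le C\sqrt{\mathcal I},\qquad |\delta[\chi]|\le\|\chi\|_\infty D\pi. \tag{12}$$

### C.2. The basic identity

Write $L=L_y+f_s\cdot\nabla_s+K$, where $K=\Delta_b+\Delta_x+f_a\cdot\nabla_a+f_x\cdot\nabla_x$. Integrating $L^*p=0$ over $y$ gives

$$K^*\pi=\nabla_s\cdot\big(\bar f_s\pi+\delta[f_s]\big). \tag{13}$$

The calculation that gave (11) now gives

$$L^*(\pi m)=\pi\,\mathcal Bm+\big(2\nabla_b\pi-\pi(0,f_a)\big)\cdot\mathcal Dm+m\,\nabla_s\cdot\delta[f_s].$$

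Subtracting $\pi/q_b$ times (11), we obtain

$$L^*(\pi m)-\frac{\pi}{q_b}\bar L^*(q_bm)=V\cdot\mathcal Dm+m\,\nabla_s\cdot\delta[f_s], \tag{14}$$

where

$$V(x,b)=2\nabla_b\pi-2\pi\nabla\log q_b-\pi\,(0,f_a-u).$$

We next express $V$ through $\delta$. By (B4), the functions $\mathcal D\rho$ are bounded in $C^{1/2}$. Finitely many real orthonormal Fourier modes $\chi_1(y),\dots,\chi_J(y)$ therefore approximate them within $\kappa_M/2$ in $L^2(dy)$, uniformly in $u$ and $b$. The vectors $A_j(b)=\int\chi_j\,\mathcal D\rho\,dy$ then satisfy $\sum_jA_jA_j^\top\ge(\kappa_M^2/4)I$. Put

$$A_j^+=\Big(\sum_iA_iA_i^\top\Big)^{-1}A_j.$$

Both families are bounded in $W^{1,\beta}$, and $\sum_jA_j^+A_j^\top=I$.

For $m=\rho$, the left side of (14) is $-L^*\delta$. Multiply by $\chi_j$ and integrate over $y$. With $\bar\chi_j=\int\chi_j\rho\,dy$, which is bounded in $C^1$, we get

$$A_j\cdot V=-K^*\delta[\chi_j]+\nabla_s\cdot\delta[\chi_jf_s]-\delta[L_y\chi_j]-\bar\chi_j\,\nabla_s\cdot\delta[f_s]. \tag{15}$$

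### C.3. Three estimates that do not involve the internal flow

Let $T_t$ be the semigroup of $L$. Fix $t\le1$ and a smooth function $G(z)$ with $|G|\le1$. For $0\le r\le t$, put $G_r=T_{t-r}G$, so that $LG_r=-\partial_rG_r$ and $|G_r|\le1$. Define

$$d\nu=\pi(x,b)\,dz,\qquad v(r,w)=\int G_rV\,dx.$$

The $w$-marginal of $\nu$ has the bounded density $p(b)$. By (13), $\nu$ is invariant for

$$L'=\Delta_y+K+\mathbb E[f_s\mid x,b]\cdot\nabla_s.$$

The difference $L'-L$ is a first-order operator in $w$ with bounded coefficients.

**First estimate.** From $\int L'(G_r^2)\,d\nu=0$ we get

$$2\int|\nabla G_r|^2d\nu\le\frac{d}{dr}\int G_r^2\,d\nu+C\int|\nabla_wG_r|\,d\nu.$$

Young's inequality and integration in time give

$$\int_0^t\!\!\int|\nabla_wG_r|^2\,d\nu\,dr\le C. \tag{16}$$

**Second estimate.** Put $g_r(w)=\int G_r\pi\,dx$, so that $|g_r|\le C$. Expanding $\int L'(G_rg_r)\,d\nu=0$ gives

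$$\frac12\frac d{dr}\int g_r^2\,dw+\int|\nabla g_r|^2dw\le C\int(1+|\nabla g_r|)(1+|\nabla_wG_r|)\,d\nu.$$

By (16), $\nabla g$ is bounded in $L^2(dr\,dw)$. Moreover,

$$v=2\nabla_bg_r-2\int\pi\nabla_bG_r\,dx-2g_r\nabla\log q_b-\int G_r\pi\,(0,f_a-u)\,dx.$$

Using (16) and (B1) for the middle terms, we conclude that

$$\|v\|_{L^2(dr\,dw)}\le C. \tag{17}$$

**Third estimate.** For smooth $\theta(r,w)$, put

$$[\theta]=\sup_r\big(\|\theta\|_{C^1}+\|\Delta\theta\|_2+\|\partial_r\theta\|_2\big),$$

with norms taken in $w$. We claim that

$$\Big|\int_0^t\!\!\int\theta\,A_j\cdot v\,dw\,dr\Big|\le C\sqrt{\mathcal I}\,[\theta]. \tag{18}$$

Multiply (15) by $G_r\theta$ and integrate over $z$ and $r$. Since $\delta[\chi_j]$ does not depend on $y$, the first term is the integral of $-\delta[\chi_j]\,(K+\Delta_y)(G_r\theta)$. Now $K+\Delta_y=L-e\cdot\nabla$, and

$$L(G_r\theta)=-\partial_r(G_r\theta)+G_r(\partial_r\theta+L\theta)+2\nabla_wG_r\cdot\nabla\theta.$$

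The total time derivative gives endpoint terms of size at most $C\sqrt{\mathcal I}\,[\theta]$, by (12). The expression $L\theta$ does not contain $f_x$.

In the two divergence terms of (15), integrate by parts once. All the remaining terms are then bounded by

$$C\int_0^t\!\!\int D\,\Big(|\partial_r\theta|+|\Delta\theta|+\|\theta\|_{C^1}\big(1+|\nabla_wG_r|\big)\Big)\,d\nu\,dr.$$

Cauchy–Schwarz, (12) and (16) prove (18).

### C.4. Comparison with the reflex

Let $\psi(w)$ be smooth with $\|\psi\|_{W^{2,\beta}}\le1$, and put $m_r=\rho\,\bar T^\dagger_r\psi$. Then $\bar L^*(q_bm_r)=q_b\,\partial_rm_r$, so (14) gives

$$\frac d{dr}\int G_r\,\pi m_r\,dz=-\int v\cdot\mathcal Dm_r\,dw-\int G_rm_r\,\nabla_s\cdot\delta[f_s]\,dz. \tag{19}$$

The time integral of the last term is $O(\sqrt{\mathcal I})$. This follows from integration by parts, (12), (16) and the $C^1$ bound on $m_r$ given by (B4) and (B5).

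For the other term, write

$$v\cdot\mathcal Dm_r=\sum_j\theta_j\,A_j\cdot v,\qquad \theta_j=A_j^+\cdot\big(\psi_r\mathcal D\rho+\rho\nabla_b\psi_r\big).$$

Uniformly in $r$, the function $\theta_j$ is bounded in $W^{1,\beta}$. Its time derivative is bounded in $H^{-1}$, because

$$\partial_r\theta_j=\nabla_b\cdot\big(\rho A_j^+\partial_r\psi_r\big)+\big(A_j^+\cdot\mathcal D\rho-\nabla_b\cdot(\rho A_j^+)\big)\,\partial_r\psi_r.$$

Mollifying in $w$ at a scale $\lambda\le1$ therefore gives functions $\theta_j^\lambda$ with

$$\sup_r\|\theta_j-\theta_j^\lambda\|_2\le C\lambda,\qquad[\theta_j^\lambda]\le C/\lambda.$$

By (17) and (18), the time integral of (19) has size at most $C(\lambda+\sqrt{\mathcal I}/\lambda)$. Take $\lambda=\mathcal I^{1/4}$, or let $\lambda\to0$ if $\mathcal I=0$.

At the two endpoints, replace $\pi\rho$ by $p$. By (12) this costs $O(\sqrt{\mathcal I})$. With $T_t^\dagger$ the semigroup of $L^\dagger$, we obtain

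$$\Big|\int G\,\big(\bar T^\dagger_t\psi-T^\dagger_t\psi\big)\,p\,dz\Big|\le C\,\mathcal I^{1/4}.$$

Taking the supremum over $G$ proves, for $t\le1$,

$$\|T_t^\dagger\psi-\bar T_t^\dagger\psi\|_{L^1(p)}\le C\,\mathcal I^{1/4}\,\|\psi\|_{W^{2,\beta}}. \tag{20}$$

### C.5. Long times and several observables

For $t>1$, write $t=l\tau$ with $l$ an integer and $\tau\in[1/2,1]$. Then

$$T_t^\dagger\psi-\bar T^\dagger_t\psi=\sum_{i=0}^{l-1}T^\dagger_{(l-1-i)\tau}\big(T^\dagger_\tau-\bar T^\dagger_\tau\big)\big(\bar T^\dagger_{i\tau}\psi-\langle\psi\rangle\big).$$

The operators $T_r^\dagger$ are contractions of $L^1(p)$. By (B5) the bounds on the terms form a geometric series, so (20) holds for all $t$ with one constant.

Now order the times in $\Psi$ so that $0\ge t_1\ge\dots\ge t_n$. Then

$$\mathbb E[\Psi\mid z_0]=T^\dagger_{-t_1}\Big(\psi_1\,T^\dagger_{t_1-t_2}\big(\psi_2\cdots\big)\Big).$$

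Replace each $T^\dagger$ by $\bar T^\dagger$, starting from the innermost. Each replacement acts on a function of $w$ whose $W^{2,\beta}$ norm is at most $C^n$, by (B5) and the algebra property. The operations outside it contract $L^1(p)$. This proves the first inequality in (10). The second follows from it and $\|p(w)-q\|_1\le C\sqrt{\mathcal I}$.

Finally, take $n=1$ and put $h(w_0)=\bar{\mathbb E}[\Psi\mid w_0]$. By (10), replacing $\Psi$ by $h(w_0)$ changes its conditional expectations given $(b_0,x_0)$ and given $b_0$ by at most $C\mathcal I^{1/4}$ in $L^1$. The two conditional expectations of $h(w_0)$ differ by at most $\sqrt{2\mathcal I}$ in $L^1$, by Pinsker's inequality. Hence $\mathcal M\le C\mathcal I^{1/4}$. ∎

## Appendix D. Proof of Theorem 3(a)

All estimates below are uniform over smooth reflexes with $|u|\le M$. Primes refer to a perturbed environment with the same reflex.

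**Openness.** If $e'\to e$ in $C^1$, then $\rho'-\rho\to0$ in $L^2$ by (B3). This difference is bounded in $W^{2,\beta}$ by (B4), so it also tends to zero in $C^1$. Hence $\kappa_M$ is continuous.

**Density.** We add a small ripple to $e$. Fix an integer $l\ge3$, let $\mu$ be a large integer, and put $\eta=\mu^{-l}$. Let $e'=e+\eta\zeta$, where the only nonzero components of $\zeta$ are

$$\zeta_{y_1}=\sum_{i=1}^{n_a}\cos\big(\mu(iy_1+a_i)\big),\qquad \zeta_{s_i}=\cos\big(\mu(n_a+i)y_1\big)\quad(1\le i\le n_s).$$

This preserves circular environments, and $e'\to e$ in $C^{l-1}$ as $\mu\to\infty$. Since $l$ is arbitrary, it suffices to show that $\kappa_M(e')>0$ for large $\mu$.

Let $F=(f_y,f_s,u)$ and $F^\dagger=2\nabla\log q-F$. The ratio $h=q'/q$ solves

$$\bar L^\dagger h=\eta\,\big(h\,\nabla\cdot\zeta+\zeta\cdot\nabla h+h\,\zeta\cdot\nabla\log q\big).$$

By (B3), $\|h-1\|_2\le C\eta$. By (B2), $\|h-1\|_{C^1}\le C\eta\mu$. Define

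$$\Phi=\sum_{i=1}^{n_a}\frac{i}{\mu(i^2+1)}\sin\big(\mu(iy_1+a_i)\big),\qquad R=\frac{h-1}{\eta}-\Phi.$$

Since $\Delta\Phi=\nabla\cdot\zeta$,

$$\bar L^\dagger R=\zeta\cdot\nabla\log q-F^\dagger\cdot\nabla\Phi+O_{L^\beta}(\eta\mu^2).$$

Thus $R$ is bounded in $W^{2,\beta}$, by (B2). Multiplying by $-Rq$ and integrating gives

$$\int|\nabla R|^2q=-\int R\,\zeta\cdot\nabla q+\int R\,(2\nabla q-qF)\cdot\nabla\Phi+O(\eta\mu^2).$$

Both $\zeta$ and $\nabla\Phi$ are $y_1$-derivatives of periodic functions of size $O(1/\mu)$. The $y_1$-derivatives of $R$, $\nabla q$ and $qF$ are bounded in $L^\beta$, using (B4) and the fact that $q_b$ and $u$ do not depend on $y$. Integration by parts in $y_1$ therefore bounds the right side by $C/\mu$. As $\nabla R$ is also bounded in $C^{1/2}$, it tends to zero uniformly. Consequently,

$$\nabla_b\log h=\eta\,\big(\nabla_b\Phi+o(1)\big).$$

Put $U=\mathcal D\rho/\rho$. Up to a function of $b$, it equals $\nabla_b\log q-\frac12(f_s,0)$. So, up to a function of $b$, for every unit vector $\xi$,

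$$\xi\cdot U'=\xi\cdot U+\eta\Big[\sum_{i=1}^{n_a}\frac{i\,\xi_{a_i}}{i^2+1}\cos\big(\mu(iy_1+a_i)\big)-\frac12\sum_{i=1}^{n_s}\xi_{s_i}\cos\big(\mu(n_a+i)y_1\big)+o(1)\Big].$$

At fixed $b$, project in $L^2(dy)$ onto the $y_1$-frequencies $\pm\mu,\dots,\pm n_b\mu$.

- Functions of $b$ project to zero.
- The projection of $\xi\cdot U$ is $O(\mu^{-l-1})=o(\eta)$, because (B4) bounds all its $y$-derivatives.
- The cosines have distinct frequencies, so their sum has norm at least a positive constant.

Hence $\|\xi\cdot U'\|_{L^2(dy)}\ge c\eta$ for large $\mu$, uniformly in $u$, $b$ and $\xi$. Since $\rho'$ is bounded below, $\kappa_M(e')>0$. ∎
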